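# Uniform Interpolants of Non-Expansive Fuzzy TBoxes Are Computable When They Exist, but Their Existence Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-expansive fuzzy modal logic, or non-expansive fuzzy $\mathcal{ALC}$, combines the Zadeh connectives with shifts by constants. Gebhart, Schröder and Wild have shown that its formulae have uniform interpolants. Forgetting symbols in an ontology calls for uniform interpolants of TBoxes instead. We study these for the logic with rational constants and $[0,1]$-valued atoms and roles, requiring interpolants to be TBoxes of the same logic. We prove that a uniform interpolant exists if and only if the discrete tree models of the consequences to be preserved satisfy a locality condition and are determined by their roundings to some finite grid. From this we obtain an algorithm that always halts in elementary time and returns a uniform interpolant whenever there is one. Nevertheless, the existence of a uniform interpolant is undecidable, more precisely $\Pi^0_1$-complete. This holds already for shift-free TBoxes with one role, when only that role and one atom are retained. For two-valued $\mathcal{ALC}$, the same problem is decidable.

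## 1 Introduction

*Non-expansive fuzzy modal logic* [13], whose multi-modal form is *non-expansive fuzzy $\mathcal{ALC}$* [3], evaluates formulae in the unit interval using minimum, maximum, fuzzy negation and shifts by constants. Its reasoning problems behave much like the two-valued ones. In particular, reasoning under *TBoxes*, that is, finite sets of inclusions $\phi\sqsubseteq\psi$ imposed at every world, is ExpTime-complete [3], whereas it is undecidable for many other fuzzy description logics [1]. Gebhart, Schröder and Wild [4] have recently extended the parallel by showing that every formula has a uniform interpolant of exponential size.

Applications of uniform interpolation such as ontology reuse and the hiding of confidential symbols concern whole TBoxes [7]. A uniform interpolant of a TBox $T$ for a signature $\Sigma$ is a TBox over $\Sigma$ that has the same consequences over $\Sigma$ as $T$. It need not exist, even in two-valued $\mathcal{ALC}$ [5]. For that logic, Lutz and Wolter [9] settled the three basic questions. They characterized the TBoxes that have a uniform interpolant, showed how to compute one of triply exponential size, and proved that existence is 2ExpTime-complete.

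We answer the questions of characterization, computation and decidability for non-expansive fuzzy $\mathcal{ALC}$. Constants are rational, roles are fuzzy, both atoms and roles may be forgotten, and interpolants must be TBoxes of the same logic.

1. **Characterization** (Theorem 6.1). A uniform interpolant exists iff the class of discrete tree models of the $\Sigma$-consequences of $T$ is *local* and *cut-closed*. Locality corresponds to the two-valued criterion. Cut closure says that a tree belongs to the class as soon as all its roundings to some fixed grid do.
2. **Computation** (Theorem 6.1). From $T$ and $\Sigma$ one can compute, in elementary time, a TBox that is a uniform interpolant if any TBox is.
3. **Undecidability** (Theorem 7.1). Whether a uniform interpolant exists is $\Pi^0_1$-complete, even for very restricted $T$ and $\Sigma$.

Thus we can always write down the one candidate that matters, but we cannot in general decide whether it works.

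The difference from the two-valued case arises because an inclusion compares two truth values with each other. A forgotten atom can therefore store a truth value and carry it along a path. Each single entailment can be checked on a finite grid of truth values, but no one grid serves for all consequences.

The positive results face two obstacles. An interpolant may use finer constants than $T$, so we need a bound on the precision required. Moreover, an inclusion makes only one comparison, at the top level, so even a local, cut-closed class is not evidently axiomatizable. We overcome both by exploiting that, at each world, $T$ stores boundedly many truth values and demands boundedly many witnesses.

**Organization.** Section 2 fixes the logic, and Section 3 introduces the roundings. Section 4 describes the tree models of the $\Sigma$-consequences. Section 5 defines locality and cut closure and bounds their parameters. The interpolant is constructed in Section 6, and undecidability is proved in Section 7. Proofs not given in the main text are in the appendix.

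**Related work.** We know of no earlier work on uniform interpolants of fuzzy TBoxes. Our extension sets are a fuzzy version of those of Lutz and Wolter [9], and Lemma 5.5 adapts their pumping argument. Reductions to finitely many thresholds go back to Straccia [12] and are used for the present logic in [3]. Our threshold tests are variants of the adjustments in [4]. The relation $\preceq_k$ of Section 6 is a weighted form of modal refinement [8], and Lemma 6.3 follows the automata-theoretic approach to interpolation [2]. Undecidability of universality is known for register automata [11], and encodings of computations that tolerate perturbation were developed for timed automata by Henzinger and Raskin [6]. Section 7 uses both ideas.

## 2 Preliminaries on Fuzzy TBoxes and Interpolation

**Syntax.** Formulae are built from atoms $p$, roles $a$ and constants $c\in\mathbb Q\cap[0,1]$, written in binary:
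$$\phi,\psi::=p\mid c\mid\neg\phi\mid\phi\ominus c\mid\phi\land\psi\mid\Diamond_a\phi .$$
The duals of $\land,\ominus,\Diamond_a$ are abbreviated as $\lor,\oplus,\Box_a$. As in [13], the *rank* of a formula is its nesting depth of modalities and atoms: constants have rank $0$, atoms have rank $1$, and $\Diamond_a$ adds $1$.

**Semantics.** A *model* has a non-empty set $W$ of worlds, *values* $p(w)\in[0,1]$, and *weights* $R_a(w,v)\in[0,1]$. Negation is $1-x$, conjunction is minimum, $x\ominus c=\max(x-c,0)$, and
$$(\Diamond_a\phi)(w)=\sup_{v\in W}\min(R_a(w,v),\phi(v)).$$
A model *satisfies* an *inclusion* $\phi\sqsubseteq\psi$ if $\phi(w)\le\psi(w)$ for all $w$. A *TBox* is a finite set of inclusions. We write $T\models\alpha$ if every model of $T$ satisfies $\alpha$.

**Definition 2.1.** A *signature* $\Sigma$ is a finite set of atoms and roles. Formulae, inclusions and TBoxes using only these symbols are said to be *over $\Sigma$*. A *$\Sigma$-consequence* of $T$ is an inclusion over $\Sigma$ entailed by $T$. A *uniform $\Sigma$-interpolant* of $T$ is a TBox $U$ over $\Sigma$ such that $T\models U$ and $U$ entails every $\Sigma$-consequence of $T$.

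## 3 Rescalings and Cuts

Let $G_N=\{0,1/N,\dots,1\}$. An *$N$-formula* has all its constants in $G_N$, and similarly for inclusions and TBoxes. A model is *discrete* if it is $G_N$-valued for some $N$, meaning that all its values and weights lie in $G_N$. In discrete models, all suprema are attained.

**Definition 3.1.** An *$N$-map* is a monotone map $h\colon\mathbb R\to\mathbb R$ with $h(\mathbb Q)\subseteq\mathbb Q$, $h(-x)=-h(x)$ and $h(x+\frac1N)=h(x)+\frac1N$. The model $hM$ arises from $M$ by applying $h$ to all values and weights.

Relative to $N$, a number $i/2N$ is *even* or *odd* according to the parity of $i$. The *offset* of $x$ is $2N$ times its distance to the nearest even number. For $\theta\in(0,1]$, the *$N$-cut* $c_\theta$ sends $x$ to the nearest even number if the offset of $x$ is less than $\theta$, and to the nearest odd number otherwise.

An $N$-map fixes $G_{2N}$. It is specified by a monotone, rationality-preserving self-map of $[0,1/2N]$ that fixes the endpoints. Cuts are $N$-maps, and $N$-maps are $D$-maps when $D$ divides $N$. We also have
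$$x=\int_0^1c_\theta(x)\,d\theta. \tag{1}$$

**Lemma 3.2.**

1. If $M$ is discrete, $h$ is an $N$-map and $\phi$ is an $N$-formula, then the value of $\phi$ at $w$ in $hM$ is $h(\phi(w))$.
2. A discrete model satisfies an $N$-TBox iff all its $N$-cuts do.
3. If an $N$-TBox does not entail an $N$-inclusion, there is a $G_{2N}$-valued countermodel.

Satisfiability of a finite set of threshold judgements under a TBox is decidable in exponential time [3, Theorem 3.14]. By part 3, $T\not\models\phi\sqsubseteq\psi$ iff $\{\phi\ge c,\psi<c\}$ is satisfiable under $T$ for some $c\in G_{2N}$. So entailment is decidable in elementary time.

**Lemma 3.3.** Let $\Phi$ be a finite set of $N$-formulae and $\xi\colon\Phi\to G_{2N}$. One can build from $\Phi$, using propositional connectives, an $N$-inclusion $\iota_\xi$ that fails at a world $w$ of a $G_{2N}$-valued model iff $\phi(w)=\xi(\phi)$ for all $\phi\in\Phi$.

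A property of worlds in discrete models is *$N$-closed* if it has the form $\phi=1$ for an $N$-formula $\phi$. It is *$N$-open* if its negation is $N$-closed. Closed properties include $p\ge c$ and $p\le c$ for $c\in G_N$, and they are stable under conjunction and disjunction. If $P$ is the property $\phi=1$ and $c\in G_N$, the following are also closed:

- $\exists_a^{\ge c}P$ for $c>0$, saying that some $a$-successor of weight at least $c$ has $P$. It is defined by $\Diamond_a(\phi\ominus(1-c))\oplus(1-c)$.
- $\forall_a^{>c}P$ for $c<1$, saying that all $a$-successors of weight above $c$ have $P$. It is defined by $\Box_a(\phi\ominus c)\oplus c$.

## 4 Admissible Trees

Fix a signature $\Sigma$ and a $D$-TBox $T$. We assume that $T$ has a model, since otherwise $\{1\sqsubseteq0\}$ is a uniform interpolant. Let $\mathrm{Sub}$ consist of the subformulae of $T$, the atoms in $\Sigma$ and the constant $1$, and put $n=|\mathrm{Sub}|$. From now on, $N$ ranges over multiples of $D$ and $g$ over multiples of $2D$.

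A *type* is the map $\mathrm{Sub}\to[0,1]$ given by a world of a discrete model of $T$. Let $\mathrm{Typ}_g$ be the set of $G_g$-valued types. Rounding to a nearest point of $G_g$, with ties resolved symmetrically, is a $D$-map. So these types are realized in $G_g$-valued models of $T$, and $\mathrm{Typ}_g$ can be computed by means of Lemma 3.3. For types $\tau,\sigma$ put
$$e_a(\tau,\sigma)=\min\{\tau(\Diamond_a\phi)\mid\Diamond_a\phi\in\mathrm{Sub},\ \sigma(\phi)>\tau(\Diamond_a\phi)\},\qquad\min\emptyset=1.$$
This is the largest weight that $\tau$ permits on an $a$-edge to $\sigma$.

By a *tree* we mean a finitely branching, possibly infinite tree whose nodes carry values for the atoms in $\Sigma$ and whose edges carry a role from $\Sigma$ and a weight. All values and weights must lie in one grid. Edges of weight $0$ are allowed, and the nodes below them still count as nodes. We regard trees as discrete models and identify each node with its subtree. An edge from the root of $t$ to a child $u$ is a *branch* $(a,r,u)$ of $t$, and $t+(a,r,u)$ denotes $t$ with one more branch.

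**Definition 4.1.** The *extension set* $\mathrm{Ext}^0(t)$ contains all types. A type $\tau$ lies in $\mathrm{Ext}^{k+1}(t)$ if the following hold.

- **(E1)** $\tau(p)=p(t)$ for all atoms $p\in\Sigma$.
- **(E2)** For every branch $(a,r,u)$ there is $\sigma\in\mathrm{Ext}^k(u)$ with $r\le e_a(\tau,\sigma)$.
- **(E3)** Whenever $a\in\Sigma$ and $c=\tau(\Diamond_a\phi)>0$, there are a branch $(a,r,u)$ and $\sigma\in\mathrm{Ext}^k(u)$ with $\min(r,e_a(\tau,\sigma),\sigma(\phi))\ge c$.

Put $L_k=\{t\mid\mathrm{Ext}^k(t)\neq\emptyset\}$. The trees in $L=\bigcap_kL_k$ are *admissible*.

Extension sets decrease with $k$. Children of trees in $L_{k+1}$ lie in $L_k$, so $L$ is closed under subtrees.

For $G_g$-valued $t$, put $\mathrm{Ext}^k_g(t)=\mathrm{Ext}^k(t)\cap\mathrm{Typ}_g$ and $\mathrm{Ext}_g(t)=\bigcap_k\mathrm{Ext}_g^k(t)$. The *$k$-profile* of $t$ is $(\mathrm{Ext}_g^i(t))_{i\le k}$. Its *$k$-description* consists of the root values and, for each role $a$ and $k$-profile $\pi$, the largest weight of an $a$-branch to a child with profile $\pi$ (or $0$ if there is none).

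**Lemma 4.2.** Each $L_k$, and hence $L$, is closed under $D$-maps. Moreover, the following hold for $G_g$-valued $t$.

1. The sets $\mathrm{Ext}_g^k$ obey (E1)–(E3) with all types taken from $\mathrm{Typ}_g$, and $t\in L_k$ iff $\mathrm{Ext}_g^k(t)\ne\emptyset$.
2. The sets $\mathrm{Ext}_g$ obey (E1)–(E3) as a fixpoint equation, and $t\in L$ iff $\mathrm{Ext}_g(t)\neq\emptyset$.
3. If the children of $t$ lie in $L_k$, then the $k$-description of $t$ determines its $(k+1)$-profile.

A discrete model can be *unravelled* from any world into a tree, preserving the values of finitely many given formulae over $\Sigma$. At each node we keep one successor attaining the supremum for each $\Diamond_a\phi$, $a\in\Sigma$, that occurs in these formulae or in $T$. If the model satisfies $T$, the tree is admissible, because the type of each world lies in all extension sets of the corresponding nodes.

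**Lemma 4.3.**

1. The root of a tree in $L_k$ agrees with a world of a model of $T$ on all formulae over $\Sigma$ of rank at most $k$.
2. A tree is admissible iff it satisfies all $\Sigma$-consequences of $T$.
3. Every $G_g$-valued tree in $L_k$ has the $k$-profile of some admissible $G_g$-valued tree.

The next lemma completes several images of a tree to admissible trees simultaneously.

**Lemma 4.4.** Let $h_1,\dots,h_m$ be $D$-maps sending $G_g$ into itself, and put $K=2^{m|\mathrm{Typ}_g|}$. Let $t$ be $G_g$-valued with $h_it\in L_{d+K}$ for all $i$. Then one can replace the subtrees at depth $d$ of $t$ to obtain a $G_g$-valued $t'$ with $h_it'\in L$ for all $i$.

Such a replacement leaves $\mathrm{Ext}^j(ht)$ unchanged for every $D$-map $h$ and every $j\le d$.

## 5 Locality and Cut Closure

**Definition 5.1.** The class $L$ is *$k$-local* if every tree in $L_{k+1}$ with admissible children is admissible. It is *$N$-cut-closed* if every tree whose $N$-cuts are all admissible is admissible. We say *local* and *cut-closed* if this holds for some $k$ and some $N$, respectively.

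**Lemma 5.2.** If $T$ has a uniform $\Sigma$-interpolant, then $L$ is local and cut-closed.

*Proof.* Let the interpolant $U$ be an $N$-TBox of rank at most $k+1$. By Lemma 4.3(2), $L$ consists of the trees satisfying $U$. Lemma 4.3(1) then gives $k$-locality, and Lemma 3.2(2) gives $N$-cut closure. ∎

**Example 5.3.** Let $T=\{1\sqsubseteq p\lor\neg p,\ q'\sqsubseteq p,\ q\land p\sqsubseteq q'\}$ and $\Sigma=\{q,q'\}$. Trees are single nodes, and they are admissible iff $q'=0$ or $q\le q'$. A node with $0<q'<q<1/2N$ is not admissible, but all its $N$-cuts are. So uniform interpolants can fail to exist even without modalities.

We now bound $k$ and $N$ in terms of $T$ and $\Sigma$. Let $t$ be $G_{2Dm}$-valued. This grid divides $[0,1/2D]$ into intervals numbered $1,\dots,m$, which we call *gaps*. A $D$-map *keeps* a gap if it separates its endpoints. For a non-empty set $J$ of gaps, let $t_J$ be the image of $t$ under a $D$-map with
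$$\frac{i}{2Dm}\ \longmapsto\ \frac{|J\cap\{1,\dots,i\}|}{2D|J|}\qquad(0\le i\le m).$$
If $h$ keeps exactly the gaps in $J$, then $ht$ and $t_J$ are images of each other under $D$-maps. If $J'\subseteq J$, then $t_{J'}$ is such an image of $t_J$. Call $J$ *good* if $t_J\in L$, and *bad* otherwise. Non-empty subsets of good sets are good.

**Lemma 5.4.** Let $L$ be cut-closed, and let $i$ be the least or the greatest element of $J$. If $\{i,j\}$ is good for all $j\in J$, then $J$ is good.

*Proof.* Passing to $t_J$, we may assume $J=\{1,\dots,m\}$. Let $L$ be $N$-cut-closed and suppose $i=m$. Choose a $D$-map $h$ that keeps all gaps and moves all interior grid points of $[0,1/2D]$ into $(0,1/2N)$. Each composite $c_\theta h$ keeps at most one gap other than $m$, so $c_\theta ht\in L$. Hence $ht\in L$, and therefore $t\in L$. For $i=1$, use the interval $(1/2D-1/2N,\,1/2D)$. ∎

Put $\ell=4^{|\mathrm{Typ}_{4D}|}$.

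**Lemma 5.5.** If $L$ is local and cut-closed, then it is $\ell$-local, and every tree all of whose nodes lie in $L_{\ell+1}$ is admissible.

*Proof.* First consider $G_g$-valued trees with $g=4D$. Let $P_j$ be the set of pairs $(X,E)$ such that $X\subseteq\mathrm{Ext}^j_g(u)$ and $E=\mathrm{Ext}_g(u)$ for some admissible $u$. These sets decrease and have at most $\ell$ elements.

Suppose $P_j=P_{j+1}$. In a tree witnessing a pair in $P_{j+1}$, replace each child $u$ by an admissible $u'$ with $\mathrm{Ext}_g^j(u)\subseteq\mathrm{Ext}_g^{j+1}(u')$ and $\mathrm{Ext}_g(u')=\mathrm{Ext}_g(u)$. The result witnesses that the pair is in $P_{j+2}$. Hence $P_k=P_\ell$ for all $k\ge\ell$.

Choose $k\ge\ell$ such that $L$ is $k$-local, and let $t\in L_{\ell+1}$ have admissible children. As $P_\ell=P_k$, replacing the children gives $t'\in L_{k+1}$ with admissible children and $\mathrm{Ext}_g(t')=\mathrm{Ext}_g(t)$. Then $t'\in L$, so $t\in L$. For a tree $t$ over an arbitrary grid, this argument applies to each $t_{\{1,j\}}$, and Lemma 5.4 gives $t\in L$.

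For the second claim, suppose that all nodes lie in $L_j$, where $j\ge\ell+1$. Given a node, replace its children by admissible trees with the same $j$-profiles, using Lemma 4.3(3). The result has the same $(j+1)$-profile as the node and is admissible by $\ell$-locality. So all nodes lie in $L_{j+1}$, and the claim follows by induction. ∎

Define
$$k_1=\ell+1+4^{|\mathrm{Typ}_{6D}|},\qquad \beta=2n(n+1)^{k_1}+|\mathrm{Typ}_{4D}|,$$
$$B=(n+1)\beta^{k_1+1},\qquad N_0=2(B+1)D.$$

**Theorem 5.6.** If $L$ is local and cut-closed, then it is $N_0$-cut-closed.

*Proof.* Suppose that $t\notin L$ although all $N_0$-cuts of $t$ are admissible. Choose $\mu$ such that $t$ is $G_{2N_0\mu}$-valued. The interval $[0,1/2D]$ splits into $2(B+1)$ *cells* of length $1/2N_0$, each containing $\mu$ gaps. Let $m$ be the total number of gaps. The cut $c_{j/\mu}$ keeps a set $C_j$ consisting of one gap from each cell. The sets $C_1,\dots,C_\mu$ are good and partition the gaps. Since the number of cells is even, $1,m\in C_1$.

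*A bad pair.* By Lemma 5.4, some $\{1,b\}$ is bad. Let $b\in C_j$. The pair $\{b,m\}$ is also bad, since otherwise Lemma 5.4 would make $\{1,b,m\}$ good. Let $b'\in\{1,m\}$ lie in the same half of $[0,1/2D]$ as $b$. By Lemma 5.5, after passing to a subtree we have $t_{\{b,b'\}}\notin L_{\ell+1}$. The sets $C_1$ and $C_j$ remain good.

*Pruning.* We select a finite part $s$ of $t$, of depth at most $k_1$, from the root downwards. Each selected node $x$ of depth $d$ receives non-empty sets
$$X\subseteq\mathrm{Ext}^{k_1-d}(x_{C_1}),\qquad X'\subseteq\mathrm{Ext}^{k_1-d}(x_{C_j})$$
of at most $(n+1)^d$ types each. If $d<k_1$, we select these branches of $x$:

- for each type in $X$ or $X'$, the at most $n$ branches witnessing (E3);
- if $d\le\ell$, for each type in $\mathrm{Typ}_{4D}$ excluded from $\mathrm{Ext}^{\ell+1-d}(x_{\{b,b'\}})$ by (E2), one branch that violates (E2).

Each type in $X$ passes to each selected child one type for (E2) and at most $n$ types for (E3). These form the set $X$ of the child, and likewise for $X'$.

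By induction from the leaves, the sets $X,X'$ stay within the corresponding extension sets after pruning, and the sets $\mathrm{Ext}_{4D}^{\ell+1-d}(x_{\{b,b'\}})$ do not grow. Thus
$$s_{C_1},\,s_{C_j}\in L_{k_1},\qquad s_{\{b,b'\}}\notin L_{\ell+1}.$$
Every node of $s$ has at most $\beta$ children, so $s$ contains at most $B$ values and weights.

*An unused cell.* The effect of a $D$-map on a number is determined by its effect on the distance of that number to the nearest multiple of $1/D$. The half of $[0,1/2D]$ not containing $b,b'$ has $B+1$ cells. One of them contains in its interior no such distance of a number in $s$. Let $i\in C_1$ and $i'\in C_j$ be gaps of this cell. Then $s_{\{b,i\}}=s_{\{b,i'\}}$, so both $s_{\{b,i\}}$ and $s_{\{b',i\}}$ lie in $L_{k_1}$.

The tree $s_{\{b,b',i\}}$ is $G_{6D}$-valued, and we keep the names $b,b',i$ for its three gaps. Apply Lemma 4.4 to it, with $d=\ell+1$ and two maps of $G_{6D}$ into itself that keep exactly $\{b,i\}$ and $\{b',i\}$. This yields a tree for which these two sets are good while $\{b,b'\}$ is bad. But $i$ is the least or the greatest of the three gaps, contradicting Lemma 5.4. ∎

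## 6 Uniform Interpolation of TBoxes

**Theorem 6.1 (Characterization and computation).** Given a TBox $T$ with rational constants and a signature $\Sigma$, one can compute in elementary time a TBox $U_{T,\Sigma}$ over $\Sigma$, entailed by $T$, such that the following are equivalent.

1. $T$ has a uniform $\Sigma$-interpolant.
2. The class $L$ of admissible trees is local and cut-closed.
3. $U_{T,\Sigma}$ is a uniform $\Sigma$-interpolant of $T$.

If $T$ has no model, then $L=\emptyset$ and we take $\{1\sqsubseteq0\}$. Otherwise put $N=N_0$. In this section, cuts, parity, and closed and open properties refer to $N$. Trees are $G_{2N}$-valued unless stated otherwise, and profiles refer to $g=2N$. For $0<r\in G_{2N}$, let $r^{\mathrm o}$ and $r^{\mathrm e}$ be the largest odd and the largest even number not exceeding $r$.

The central step shows that a branch lying between two others does not affect admissibility.

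**Lemma 6.2.** Let $L$ be $N$-cut-closed. Let $v$ be a $G_{6N}$-valued tree whose cuts $u_1=c_{1/3}v$, $u_2=c_{2/3}v$ and $u_3=c_1v$ are admissible. Let $0<r\in G_{2N}$, and let $s$ have branches $(a,r^{\mathrm o},u_1)$ and $(a,r^{\mathrm e},u_3)$. Then $s\in L$ iff $s+(a,r,u_2)\in L$.

*Proof.* Write $s[x]=s+(a,x,u_2)$. Since $u_2\in L$, we have $s[0]\in L$ iff $s\in L$. It therefore suffices to show that $s[x]\in L$ iff $s[y]\in L$, for consecutive points $x<y\le r$ of $G_{2N}$.

Put $m=n+1$. For $1\le i\le m$, obtain $v_i$ from $v$ by an $N$-map that changes the offsets $1/3$ and $2/3$ into $(i-1)/m$ and $i/m$. Let $x_i<y_i$ be the two points of $[x,y]$ with these new offsets. We consider the $G_{2Nm}$-valued trees
$$t=s+(a,z_1,v_1)+\dots+(a,z_m,v_m),\qquad z_i\in\{x_i,y_i\}.$$
A cut $c_\theta$ with $(j-1)/m<\theta\le j/m$ fixes $s$ and acts on the $i$-th new branch as follows.

- If $j<i$, the child becomes $u_1$ and the weight becomes the odd one of $x,y$, which is at most $r^{\mathrm o}$.
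- If $j>i$, the child becomes $u_3$ and the weight becomes the even one of $x,y$, which is at most $r^{\mathrm e}$.
- If $j=i$, the child becomes $u_2$. The weight becomes $x$ if $z_i=x_i$, and $y$ if $z_i=y_i$.

In the first two cases we obtain a copy of a branch of $s$ with no greater weight, which does not affect extension sets. So, as far as admissibility is concerned, $c_\theta t$ is $s[x]$ if $z_j=x_j$ and $s[y]$ if $z_j=y_j$.

Suppose $s[y]\in L$. By cut closure, the tree $t$ with all $z_i=y_i$ is admissible. Pick $\tau\in\mathrm{Ext}_{2Nm}(t)$. At most $n$ branches are needed for (E3), so we can lower some $z_j$ to $x_j$ and retain $\tau$. A cut of the resulting admissible tree shows $s[x]\in L$.

Suppose $s[x]\in L$. Now the tree $t$ with all $z_i=x_i$ is admissible. Pick $\tau\in\mathrm{Ext}_{2Nm}(t)$. One of the $n+1$ disjoint intervals $[x_j,y_j)$ contains no value of $\tau$. Every $e_a(\tau,\sigma)$ is $1$ or a value of $\tau$, so raising $z_j$ to $y_j$ preserves (E2). It also preserves (E3). A cut of the resulting tree shows $s[y]\in L$. ∎

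We next detect such situations by formulae. For $x,y\in G_{2N}$, write $x\preceq y$ if $x=y$, or if $x$ is odd and $y$ is adjacent to it. Let $\preceq_0$ relate all trees. Put $t\preceq_{k+1}t'$ if $p(t)\preceq p(t')$ for all atoms $p\in\Sigma$ and the following hold for each role $a\in\Sigma$.

- For even $r>0$ and each $a$-child $u$ of $t$ of weight at least $r$, there is an $a$-child $u'$ of $t'$ of weight at least $r$ with $u\preceq_ku'$.
- For odd $r$ and each $a$-child $u'$ of $t'$ of weight at least $r$, there is an $a$-child $u$ of $t$ of weight at least $r$ with $u\preceq_ku'$.

These relations are reflexive. Let $\Pi$ be a set of $k$-profiles of trees in $L_k$. A tree $u$ has the property $\mathrm{Up}_\Pi$ if $t\preceq_ku$ for some $t$ with profile in $\Pi$. It has $\mathrm{Down}_\Pi$ if $u\preceq_kt$ for some such $t$.

**Lemma 6.3.** On $G_{2N}$-valued trees, $\mathrm{Up}_\Pi$ is closed and $\mathrm{Down}_\Pi$ is open. The $k$-profiles of trees in $L_k$, and defining formulae over $\Sigma$, are computable in time elementary in $N$, $k$ and the size of $T$ and $\Sigma$.

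**Lemma 6.4.** If $t_1\preceq_kt_2\preceq_kt_3$ all lie in $L_k$, there is a $G_{6N}$-valued tree whose cuts $c_{1/3},c_{2/3},c_1$ have the $k$-profiles of $t_1,t_2,t_3$, respectively.

Now fix $k=\ell+8^{|\mathrm{Typ}_{6N}|}$. By Section 3, the property $\forall_a^{\ge r}\mathrm{Up}_\Pi$ is closed for odd $r$, and $\forall_a^{\ge r}\mathrm{Down}_\Pi$ is open for even $r>0$. Let $\Phi$ consist of the atoms in $\Sigma$, defining formulae for all these properties, and their subformulae. Trees are *$\Phi$-equivalent* if their roots agree on $\Phi$. We define
$$U_{T,\Sigma}=\{\iota_\xi\mid\xi\colon\Phi\to G_{2N},\ T\models\iota_\xi\}.$$

**Lemma 6.5.** Let $L$ be local and cut-closed, and let $t,t'$ be $\Phi$-equivalent trees with admissible children. Then $t\in L$ iff $t'\in L$.

*Proof.* By Section 5, $L$ is $\ell$-local and $N$-cut-closed. In particular, for trees with admissible children, admissibility depends only on the $\ell$-description.

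The trees $t,t'$ have the same root values. Adding the branches of either to the other, one at a time, leads to the same tree. By symmetry, it suffices to prove the following: if $s$ has admissible children and contains all branches of $t'$, and $(a,r,u)$ is a branch of $t$, then $s\in L$ iff $s+(a,r,u)\in L$. This is clear for $r=0$, so let $r>0$.

Let $\Pi$ be the set of $k$-profiles of the $a$-children of $t'$ of weight at least $r^{\mathrm o}$. Then $t'$ satisfies $\forall_a^{\ge r^{\mathrm o}}\mathrm{Up}_\Pi$, and hence so does $t$. Thus $t_1\preceq_ku$ for some $t_1$ with profile in $\Pi$. Similarly, if $r^{\mathrm e}>0$, then $u\preceq_kt_3$ for some $t_3$ with the $k$-profile of an $a$-child of $t'$ of weight at least $r^{\mathrm e}$. If $r^{\mathrm e}=0$, put $t_3=u$.

Lemmas 6.4 and 4.4 give a $G_{6N}$-valued tree whose three cuts $u_1,u_2,u_3$ are admissible and have the $\ell$-profiles of $t_1,u,t_3$. Put
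$$s'=s+(a,r^{\mathrm o},u_1)+(a,r^{\mathrm e},u_3).$$
Then $s'$ has the $\ell$-description of $s$, and $s'+(a,r,u_2)$ has that of $s+(a,r,u)$. Lemma 6.2, applied to $s'$, finishes the proof. ∎

*Proof of Theorem 6.1.* Write $U=U_{T,\Sigma}$. By definition, $T\models U$. The numbers $N$ and $k$ are elementary in the input size, so $U$ is computable in elementary time by Lemma 6.3. Clearly (3) implies (1), and (1) implies (2) by Lemma 5.2. Assume (2).

Let $t$ be a $G_{2N}$-valued tree satisfying $U$. We show by induction on $j$ that every node $x$ of $t$ is $\Phi$-equivalent to an admissible $G_{2N}$-valued tree $x'$ with $\mathrm{Ext}^j(x')=\mathrm{Ext}^j(x)$.

For $j=0$, let $\xi$ list the values of $\Phi$ at $x$. Then $\iota_\xi$ fails at $x$, so $\iota_\xi\notin U$, that is, $T\not\models\iota_\xi$. By Lemmas 3.2(3) and 3.3, $\xi$ is realized in a $G_{2N}$-valued model of $T$. Unravelling gives $x'$.

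For the step, replace each child of $x$ by the tree provided by the induction hypothesis. The result $x'$ has admissible children and the same set $\mathrm{Ext}^{j+1}$ as $x$. Since $\Phi$ is closed under subformulae, $x'$ is $\Phi$-equivalent to $x$, and hence to an admissible tree. By Lemma 6.5, $x'$ is admissible.

It follows that $t\in L$. Now let $t$ be a tree over any grid that satisfies $U$. Its $N$-cuts satisfy $U$, so they are admissible, and $t\in L$ by Theorem 5.6. If $U$ failed to entail some $\Sigma$-consequence of $T$, then unravelling a discrete countermodel would give a tree that satisfies $U$ but is not admissible. Hence $U$ is a uniform $\Sigma$-interpolant. ∎

## 7 Undecidability of Existence

**Theorem 7.1.** The problem whether a given TBox with rational constants has a uniform interpolant for a given signature is $\Pi^0_1$-complete. Hardness holds for TBoxes with one role, no shifts and constants in $G_4$, with the signature consisting of that role and one atom.

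Membership follows from Theorem 6.1. An interpolant exists iff $T\models\alpha$ implies $U_{T,\Sigma}\models\alpha$ for every inclusion $\alpha$ over $\Sigma$, and entailment is decidable.

For hardness we use register machines whose tests, like inclusions, are non-strict comparisons. Let $I=[1/4,3/4]$.

**Definition 7.2.** A *register system* has finitely many *registers* with values in $I$, finitely many *modes*, some of them initial, and a successor relation on modes. A *term* is a register, a rational constant in $I$, or the current input. Each mode has a *guard*, which is a conjunction of inequalities $\alpha\le\beta$ between terms, and an *update*, which assigns a term to each register.

A *run* on $d_0,d_1,\ldots\in I$ is an infinite sequence of modes and register valuations. It starts in an initial mode. At step $i$, the guard holds with input $d_i$, the update gives the next valuation, and the next mode is a successor of the current one.

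Halting of deterministic two-counter machines, started with empty counters, is $\Sigma^0_1$-complete [10]. We may assume that a machine begins with three increments of the first counter and halts only with empty counters.

**Lemma 7.3.** From such a machine one can compute a register system with constants in $G_4$ and the following properties.

1. It has a run on every input that takes at most two distinct values.
2. If the machine does not halt, it has a run on every input.
3. If the machine halts, then for every $\varepsilon>0$ there is an input without a run that takes finitely many values, all rational and in $[1/2,1/2+\varepsilon)$.

*Proof.* Counter $c\in\{1,2\}$ is represented by *partner* registers $x_c,y_c$, initially $1/4$ and $1/2$. Two further registers $\mathit{lo},\mathit{hi}$ start with arbitrary values and never change. At the start, the system chooses one of the four counter registers to be *watched*, and a flag is down. It then simulates one instruction for each input $d$, as follows.

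- An increment of $c$ sets $x_c:=d$.
- A test of $c$ either requires $x_c\le y_c$ and takes the zero branch, or requires $y_c\le x_c$, sets $y_c:=d$ and takes the decrement branch.
- When a register $z$ is about to be overwritten and $d\le z$, the system may *escape* to a sink mode that loops unconditionally.
- When the watched register $z$ is overwritten, with $\mathit{lo}\le z$ and $d\le\mathit{hi}$, the system may raise the flag.
- In every mode except the sink, the partner $z'$ of the watched register must satisfy $z'\le\mathit{lo}$ or $\mathit{hi}\le z'$.
- At the halting instruction, the system moves to the sink if the flag is raised. Otherwise it has no successor.

A mode records the instruction, the watched register, the flag, the choices made in the current step, and whether this step is the first. The initial values are imposed by the guards of the initial modes. If $\mathit{lo}=\mathit{hi}$, the condition on $z'$ can always be met.

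(1) The first three inputs are written to $x_1$, and they do not increase strictly. So the system can escape.

(2) Follow the simulation, taking the zero branch in case of a tie. If it continues forever or permits an escape, there is a run with $\mathit{lo}=\mathit{hi}$. Otherwise it reaches the halting instruction, and the successive values of each counter register increase strictly.

Suppose that some counter register has two consecutive values such that its partner never takes a value strictly between them. Watch this register, and take the two values as $\mathit{lo}$ and $\mathit{hi}$. The flag can then be raised, which gives a run.

In the remaining case, let $a_0<a_1<\cdots$ and $b_0<b_1<\cdots$ be the values of $x_c$ and $y_c$. We have $a_0<b_0$, and strictly between consecutive members of either sequence lies a member of the other. By induction,
$$a_0<b_0<a_1<b_1<\cdots. \tag{2}$$
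After $i$ increments and $j\le i$ decrements, therefore, $x_c<y_c$ if $j=i$ and $x_c>y_c$ if $j<i$. So every test is answered correctly and the machine halts, contrary to assumption.

(3) Choose the inputs along the halting computation, rational and in $I\cap[1/2,1/2+\varepsilon)$, so that (2) holds for both counters. This is possible because each counter is decremented as often as it is incremented. Let all other inputs be $1/2$. Any run must follow the computation and cannot escape. If it raises the flag, then by (2) the partner of the watched register lies strictly between $\mathit{lo}$ and $\mathit{hi}$ at some step up to and including the halting one. This violates a guard. So the flag is down at the halting instruction, and there is no run. ∎

We translate the register system into a TBox $T$ with one role, whose index we omit. Its atoms are the modes, the registers, an atom $\mathit{nxt}$ and an atom $q$. The signature $\Sigma$ consists of $q$ and the role. Terms are read as formulae, with the input represented by $\hat q=(q\lor\frac14)\land\frac34$. The inclusions are as follows.

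- $1\sqsubseteq b\lor\neg b$, where $b$ is a mode or $\mathit{nxt}$. These atoms are thus two-valued.
- $1\sqsubseteq\bigvee_m m$, and $m\land m'\sqsubseteq0$ for distinct modes $m,m'$.
- $\frac14\sqsubseteq x$ and $x\sqsubseteq\frac34$ for each register $x$.
- $\Diamond1\sqsubseteq\Diamond\mathit{nxt}$, $\ \Diamond1\sqsubseteq\Diamond\neg\mathit{nxt}$, and $\neg\mathit{nxt}\sqsubseteq\bigvee_{m\text{ initial}}m$.
- $m\land\alpha\sqsubseteq\beta$ for each inequality $\alpha\le\beta$ in the guard of $m$.
- $m\land\alpha\sqsubseteq\Box(\neg\mathit{nxt}\lor x)$ and $m\land\Diamond(\mathit{nxt}\land x)\sqsubseteq\alpha$ whenever $m$ updates $x$ to $\alpha$.
- $m\sqsubseteq\Box(\neg\mathit{nxt}\lor\bigvee_{m'\text{ successor of }m}m')$ for each mode $m$.

**Lemma 7.4.**

1. If the system has a run on every sequence of $\hat q$-values of a discrete model $M$, then $M$ satisfies all $\Sigma$-consequences of $T$.
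2. Let $d_0,d_1,\ldots\in I$ lie in one grid. Let $t$ be the path with all weights $1$ and $q$-values $1/2,d_0,d_1,\ldots$. If $t$ is admissible, the system has a run on $d_0,d_1,\ldots$.

*Proof.* (1) For each world $w$, choose $f(w)$ maximizing $R(w,-)$, and choose a run on the input $(\hat q(f^i(w)))_{i\ge0}$. Build a model on $W\times\mathbb N$. The world $(w,i)$ takes $q$ from $f^i(w)$, takes its mode and registers from step $i$ of the run for $w$, and satisfies $\mathit{nxt}$ iff $i>0$. It has an edge of weight $R(f^i(w),v)$ to each $(v,0)$, and one of weight $R(f^i(w),f^{i+1}(w))$ to $(w,i+1)$. All other weights are $0$.

The greatest outgoing weight of $(w,i)$ is attained both with and without $\mathit{nxt}$. The only possible $\mathit{nxt}$-successor of positive weight carries the next step of the run. So this model satisfies $T$. By induction on formulae, $(w,i)$ agrees with $f^i(w)$ on all formulae over $\Sigma$. Hence $M$ satisfies the $\Sigma$-consequences of $T$.

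(2) Let $t$ be $G_g$-valued, and let $t_0,t_1,\ldots$ be the nodes below its root. By (E2), every type in a set $\mathrm{Ext}_g$ along the path gives $\Diamond1$ the value $1$. It therefore also gives $\Diamond\mathit{nxt}$ and $\Diamond\neg\mathit{nxt}$ the value $1$. Starting at the root and applying (E3) repeatedly, we obtain $\sigma_i\in\mathrm{Ext}_g(t_i)$ with
$$\sigma_0(\mathit{nxt})=0,\qquad \sigma_{i+1}(\mathit{nxt})=1,\qquad e(\sigma_i,\sigma_{i+1})=1.$$
The last equation gives $\sigma_{i+1}(\phi)\le\sigma_i(\Diamond\phi)$ and $\sigma_i(\Box\psi)\le\sigma_{i+1}(\psi)$ for the modal subformulae of $T$. Moreover, $\sigma_i(\hat q)=d_i$. The inclusions of $T$ now say that the modes and registers of $\sigma_0,\sigma_1,\ldots$ form a run. ∎

*Proof of hardness in Theorem 7.1.* Suppose that the machine does not halt. By Lemmas 7.3(2) and 7.4(1), every discrete model satisfies the $\Sigma$-consequences of $T$. By Lemma 3.2(3), they are valid, so the empty TBox is a uniform $\Sigma$-interpolant.

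Suppose that the machine halts, and let $N$ be given. Take the input of Lemma 7.3(3) for $\varepsilon=1/2N$. The corresponding path is not admissible, by Lemma 7.4(2). In each of its $N$-cuts, $q$ takes only the values $1/2$ and $1/2+1/2N$. These cuts are admissible by Lemmas 7.3(1), 7.4(1) and 4.3(2). Thus $L$ is not cut-closed, and by Lemma 5.2 there is no uniform $\Sigma$-interpolant. ∎

## 8 Conclusions

For non-expansive fuzzy $\mathcal{ALC}$ with rational constants, there are exactly two obstructions to uniform interpolation of TBoxes: failure of locality and failure of cut closure. When neither occurs, an interpolant can be computed in elementary time. Whether one of them occurs is undecidable.

We have not optimized the size of $U_{T,\Sigma}$, and our bound is far above the triply exponential one for two-valued $\mathcal{ALC}$. Determining the optimal size remains open. So does the case of two-valued roles with fuzzy atoms, since Lemma 6.2 makes essential use of intermediate weights.

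## A Appendix: Remaining Proofs

### Details for Section 3

*Proof of Lemma 3.2.* An $N$-map fixes $G_N$ and commutes with finite minima and maxima, with negation, and with shifts by elements of $G_N$. This gives part 1 by induction on formulae. Part 2 follows from part 1 and equation (1).

For part 3, take a model of the TBox with $\phi(w)>\psi(w)$. Close $\{w\}$ under sequences of successors approximating the suprema of all relevant subformulae. This gives a countable submodel in which these subformulae keep their values. By (1), $c_\theta(\phi(w))>c_\theta(\psi(w))$ for uncountably many $\theta$. Choose such a $\theta$ that is not the offset of any value of a subformula. Then $c_\theta$ is continuous at all these values, so it also commutes with the relevant suprema. The cut of the submodel is the required countermodel. ∎

*Proof of Lemma 3.3.* Put $\eta=1/2N$. Let $(\psi,x)$ range over the pairs $(\phi,\xi(\phi))$ and $(\neg\phi,1-\xi(\phi))$ for $\phi\in\Phi$. Let $\lfloor x\rfloor$ be the largest even number at most $x$, and for $x>0$ let $x^-$ be the largest even number below $x$. Define $\iota_\xi$ as
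$$\bigwedge_{(\psi,x)}\bigl(\psi\oplus(1-\lfloor x\rfloor)\bigr)\ \sqsubseteq\bigvee_{(\psi,x),\ x>0}\bigl(\neg\psi\oplus x^-\bigr).$$
At a world realizing $\xi$, the left side is $1$ and the right side is less than $1$. At any other world, $\psi\le x-\eta$ for some pair. If $x$ is odd, the right side is $1$. If $x$ is even, the left side is at most $1-\eta$ and the right side is at least $1-\eta$. ∎

### Details for Section 4

*Proof of Lemma 4.2.* A $D$-map $h$ sends types to types by Lemma 3.2(1), and $e_a(h\tau,h\sigma)\ge h(e_a(\tau,\sigma))$. By induction, $\tau\in\mathrm{Ext}^k(t)$ implies $h\tau\in\mathrm{Ext}^k(ht)$, with the images of the original witnesses as witnesses. Taking for $h$ the rounding to $G_g$ gives part 1. Part 2 follows because $\mathrm{Typ}_g$ is finite and trees are finitely branching.

For part 3, among the $a$-branches to children of one profile, only the heaviest matters for (E2) and (E3). A branch of weight $0$ to a child in $L_k$ does not matter at all. ∎

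*Proof of Lemma 4.3.* Let $t$ be $G_g$-valued.

(1) For $\tau\in\mathrm{Ext}^k_g(t)$, we construct a suitable world of type $\tau$ in a $G_g$-valued model of $T$. For $k=0$, any such world will do. For $k+1$, take a new world with the atom values of $\tau$. For every pair $u,\sigma$ chosen in (E2) or (E3), attach the model given by the induction hypothesis, with weight $r$ in case (E2) and weight $c$ in case (E3). For roles outside $\Sigma$, attach the successors of a world of type $\tau$ in a $G_g$-valued model of $T$.

The new edges for roles in $\Sigma$ have weight at most $e_a(\tau,\sigma)$, and all required witnesses are present. So the new world has type $\tau$, and the model satisfies $T$. The edges from (E2) reproduce the branches of $t$ up to rank $k$, and those from (E3) are copies of no greater weight. Hence the new world agrees with the root of $t$ on formulae over $\Sigma$ of rank at most $k+1$.

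(2) Admissible trees satisfy the $\Sigma$-consequences by part 1. For the converse, define $g$-closed properties $P^k_\tau$ for $\tau\in\mathrm{Typ}_g$. Let $P^0_\tau$ be true. Let $P^{k+1}_\tau$ be the conjunction of (E1), the properties
$$\forall_a^{>c}\bigvee\{P^k_\sigma\mid e_a(\tau,\sigma)>c\}\qquad(a\in\Sigma,\ c\in G_g,\ c<1),$$
and the properties
$$\exists_a^{\ge c}\bigvee\{P^k_\sigma\mid\min(e_a(\tau,\sigma),\sigma(\phi))\ge c\}\qquad(a\in\Sigma,\ c=\tau(\Diamond_a\phi)>0).$$
The defining formula $\chi^k_\tau$ of $P^k_\tau$ has rank at most $k$. If the children of a $G_g$-valued tree $x$ lie in $L_k$, then (E2) holds automatically for branches of weight $0$. By induction, $P_\tau^{k+1}$ then holds at $x$ iff $\tau\in\mathrm{Ext}^{k+1}(x)$.

Put $\chi^k=\bigvee_\tau\chi^k_\tau$. In a $G_g$-valued model of $T$, every world has $P^k_\tau$ for its own type $\tau$, so $\chi^k=1$. Rounding a discrete model of $T$ to $G_g$ changes values and weights by at most $1/2g$. It therefore changes the value of any formula by at most $1/2g$. With Lemma 3.2(3), this gives $T\models(1-1/2g)\sqsubseteq\chi^k$.

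If $t$ satisfies these consequences, then $\chi^k=1$ at all its nodes, because $\chi^k$ is $G_g$-valued on $t$. By induction on $k$, all nodes lie in $L_k$.

(3) Unravel the model constructed in part 1, preserving the formulae $\chi^i_\tau$ for $i\le k$. ∎

*Proof of Lemma 4.4.* Let $Y_j$ be the set of tuples $X=(X_1,\dots,X_m)$ such that some $G_g$-valued tree $u$ has $X_i\subseteq\mathrm{Ext}_g^j(h_iu)$ for all $i$. These sets decrease and have at most $K$ elements, so $Y_j=Y_{j+1}$ for some $j\le K$.

For each $X\in Y_j$, pick a tree $u_X$ witnessing $X\in Y_{j+1}$. Define trees $\hat u_X$ corecursively: take $u_X$ and replace each child $u$ by $\hat u_{X'}$, where $X'=(\mathrm{Ext}_g^j(h_iu))_i\in Y_j$. Conditions (E2) and (E3) are monotone in the extension sets of the children. By induction on $k$, therefore, $X_i\subseteq\mathrm{Ext}^k(h_i\hat u_X)$ for all $k$, $X$ and $i$.

Now replace each subtree $u$ at depth $d$ of $t$ by $\hat u_X$, where $X=(\mathrm{Ext}_g^K(h_iu))_i\in Y_j$. The result $t'$ satisfies $\mathrm{Ext}^{d+k}(h_it')\supseteq\mathrm{Ext}_g^{d+K}(h_it)\neq\emptyset$ for all $k$ and $i$. ∎

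### Details for Section 6

*Proof of Lemma 6.3.* On $G_{2N}$-valued trees, Section 3 and duality give the following rules for $r>0$. The operator $\exists_a^{\ge r}$ preserves closedness for even $r$ and openness for odd $r$. The operator $\forall_a^{\ge r}$ preserves closedness for odd $r$ and openness for even $r$. For $x\in G_{2N}$, the property $x\preceq p$ is closed and $p\preceq x$ is open.

We use induction on $k$. For $k=0$, both properties are constant. Write a $k$-description as $(\alpha,\omega)$, where $\alpha$ gives the root values and $\omega(a,\pi)$ the weights, with $\pi$ ranging over the $k$-profiles of trees in $L_k$. Every such pair describes a tree, whose $(k+1)$-profile can be computed from (E1)–(E3). This yields the $(k+1)$-profiles of the trees in $L_{k+1}$.

For a set $\Pi$ of these, we claim that $\mathrm{Up}_\Pi$ is the disjunction, over all $(\alpha,\omega)$ yielding a profile in $\Pi$, of the conjunction of

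- $\alpha(p)\preceq p$, for all atoms $p\in\Sigma$;
- $\exists_a^{\ge r}\mathrm{Up}_{\{\pi\}}$, for all $a,\pi$ and even $r$ with $0<r\le\omega(a,\pi)$;
- $\forall_a^{\ge r}\mathrm{Up}_{\{\pi\mid\omega(a,\pi)\ge r\}}$, for all $a$ and odd $r$.

This property is closed, and $\mathrm{Up}_\Pi$ implies it by the definition of $\preceq_{k+1}$. Conversely, let $u$ satisfy the disjunct for $(\alpha,\omega)$. Build a tree $t$ with root values $\alpha$ and two kinds of branches.

- Whenever $r=\omega(a,\pi)>0$, add an $a$-branch of weight $r$ to a tree of profile $\pi$. If $r^{\mathrm e}>0$, choose that tree $\preceq_k$-below an $a$-child of $u$ of weight at least $r^{\mathrm e}$.
- For each branch $(a,r,u')$ of $u$ with $r>0$, add an $a$-branch of weight $r^{\mathrm o}$ to a tree $\preceq_k$-below $u'$ whose profile $\pi$ satisfies $\omega(a,\pi)\ge r^{\mathrm o}$.

Then $t$ has description $(\alpha,\omega)$ and $t\preceq_{k+1}u$. For $\mathrm{Down}_\Pi$, reverse $\preceq$ and exchange even with odd and closed with open.

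The numbers of profiles and descriptions are elementary. Each of the $k$ steps multiplies the formula size by an elementary factor, which gives the time bound. ∎

*Proof of Lemma 6.4.* The map $x\mapsto(c_{1/3}x,c_{2/3}x,c_1x)$ is a bijection from $G_{6N}$ to the chains $x_1\preceq x_2\preceq x_3$ in $G_{2N}$. We may therefore specify values and weights by chains.

We use induction on $k$, the case $k=0$ being trivial. For $k+1$, take the chains of root values of $t_1,t_2,t_3$. For each branch $(a,r,u)$ with $r>0$ of any of the three trees, we form a chain of weights and a $\preceq_k$-chain of children through $u$.

- For a branch of $t_1$, use the weights $(r,r^{\mathrm e},r^{\mathrm e})$. Match $u$ in $t_2$ and then in $t_3$, at threshold $r^{\mathrm e}$.
- For a branch of $t_2$, use $(r^{\mathrm o},r,r^{\mathrm e})$. Match $u$ in $t_1$ at threshold $r^{\mathrm o}$ and in $t_3$ at threshold $r^{\mathrm e}$.
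- For a branch of $t_3$, use $(r^{\mathrm o},r^{\mathrm o},r)$. Match $u$ in $t_2$ and then in $t_1$, at threshold $r^{\mathrm o}$.

Where the threshold is $0$, use $u$ itself in place of a match. All these children lie in $L_k$. Apply the induction hypothesis to each chain of children, and attach the result by an $a$-edge carrying the corresponding chain of weights. The three cuts of the resulting tree have children in $L_k$ and the $k$-descriptions of $t_1,t_2,t_3$. Lemma 4.2(3) completes the proof. ∎
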